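\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\clx}{\mathcal{X}}
\newcommand{\clk}{\mathcal{K}}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\theoremstyle{definition}
\newtheorem*{AssG}{Assumption G}
\newtheorem*{AssK}{Assumption K}
\newtheorem*{AssN}{Assumption N}

\title{Kernel Estimation for Nonlinear Dynamics\\ via Chebyshev's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kernel ridge regression can estimate a nonlinear vector autoregression from a
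single trajectory, and D\"uker and Waterbury (2025) bound its error in the
supremum norm. We give a short, self-contained proof of their theorem. The error
is controlled by one Hilbert space valued sum, whose tail is obtained from
Chebyshev's inequality and a stopping time recursion. No Mercer expansion,
martingale inequality or outside concentration theorem is used. The constants do
not depend on the regularization parameter, any bounded kernel is allowed, and
four moments of the noise replace sub-Gaussianity.
\end{abstract}

\section{Introduction}

When a time series depends on its past in an unknown and nonlinear way, it is
natural to regress each observation on its predecessors within a reproducing
kernel Hilbert space (RKHS). Error bounds are harder to obtain than for
independent data, because every response reappears as a predictor.

\textit{Nonlinear vector autoregression:} Let $\{X_t\}_{t\in\ZZ}$ be an
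$\RR^d$-valued process with
\begin{equation}\label{eq:model}
X_t=g(X_{t-1},\dots,X_{t-p})+\varepsilon_t .
\end{equation}
Write $\widehat g_T$ for the kernel ridge regression (KRR) estimator of $g$ with
penalty $\lambda$, and $g_\lambda$ for its population version. The main result of
\citet[Theorem 3.1]{DW}, a paper we refer to as DW, bounds
$\|\widehat g_T-g\|_\infty$ with high probability by $\|g_\lambda-g\|_\infty$
plus a term of order $\log(T)/(\lambda\sqrt T)$, times a factor that depends on
the kernel. Their proof treats the noise and the design separately. It expands
the kernel in a Mercer series, truncates the series and the noise, and applies
the concentration theorem of \citet{DG} to both parts.

Our starting point is that a factor $\log(T)$ calls only for an exponential tail,
not a Gaussian one, and that an exponential tail can be extracted from second
moments. The proof has three steps.
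\begin{enumerate}
\item The normal equations bound $\widehat g_T-g_\lambda$ by one centered sum,
whose terms have a variance bounded uniformly in $\lambda$.
\item The chain forgets its past in a bounded time. By Chebyshev's inequality,
the remainder of the sum after any given time is then $O(\sqrt T)$ with
conditional probability at least $2/3$, barring an unusually large term.
\item Hence each further distance of order $\sqrt T$ halves the probability that
the sum travels that far. We repeat this $\log_2 T$ times.
\end{enumerate}

\textit{Literature review:} The first step, and the separate treatment of very
small $\lambda$, follow \citet{SZ}, who proved the corresponding bound for
independent data with bounded responses. For KRR with mixing data, see \citet{BZ}.

The closest recent works study the $L^2$ error of KRR along a Markov trajectory.
\citet{KVR} obtain Hilbert space concentration for uniformly ergodic chains from
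the Poisson equation and the martingale inequalities of \citet{Pinelis}.
\citet[Theorem 3.3]{KBVR} prove a variance-sensitive inequality, which is the
kind needed here. They solve the Poisson equation, control the conditional
variances by a scalar Bernstein inequality for Markov chains, and then apply
Pinelis' Bernstein inequality. Their tail bound is sharper than ours, but it
requires bounded summands and a one-step $L^2$ spectral gap. Our summands may be
unbounded, and the lagged chain used below has no such gap. Both Bernstein
inequalities are replaced here by the recursion \eqref{eq:recursion}.

The devices we use are classical, and our contribution is to show that they
suffice. The stopping argument is that of Ottaviani's inequality and of
\citet{HJ}, adapted to $\phi$-mixing sequences by \citet{Peligrad}. Its iteration
is the probabilistic John--Nirenberg argument; see \citet{Stroock} and
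\citet[Lemma 3.8]{KS}. The variance bound combines the Cauchy--Schwarz step of
the covariance inequality of \citet{Ibragimov} with a telescoping sum; compare
\citet{Chatterjee}. The mixing lemma is an instance of Doeblin's theory
\citep[Chapter V]{Doob}. Each of these is proved below in the form we need.

\textit{Outline of the paper:} Section \ref{se:prelim} fixes the setting and
Section \ref{se:results} states the results. Section \ref{se:aux} contains the
deterministic step and the mixing lemma, and Section \ref{se:proofs} completes
the proof.

\textit{Notation:} The Euclidean norm is $\|\cdot\|$, and
$\|f\|_\infty\doteq\sup_y\max_i|f_i(y)|$. For probability measures,
$\|\mu-\nu\|_{\TV}\doteq\sup_B|\mu(B)-\nu(B)|$. If $u$ takes values in a
separable Hilbert space $H$, then $\mu(u)\doteq\int u\,d\mu$ and
$\|u\|_\mu^2\doteq\int\|u\|_H^2\,d\mu$, and $u$ is called centered if $\mu(u)=0$.
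A transition kernel $P$ acts by $Pu(z)\doteq\int u(w)P(z,dw)$.

\section{Preliminaries}\label{se:prelim}

Throughout, $\{X_t\}$ is a stationary ergodic solution of \eqref{eq:model} with
values in a Borel set $\clx\subseteq\RR^d$; see Remark \ref{re:conventions}. Put
\[
Y_t\doteq(X_t,\dots,X_{t-p+1}),\qquad Z_t\doteq(X_t,Y_{t-1}),
\]
and let $\pi$ and $\mu$ be the laws of $Y_t$ and $Z_t$. Under the assumptions
below, $\{Z_t\}$ is a Markov chain. We denote its transition kernel by $P$ and
set $Q_m\doteq m^{-1}\sum_{l=1}^mP^l$. Temporal dependence enters our bounds
through a single integer $m$, chosen so that
\begin{equation}\label{eq:mix}
\|Q_m(z,\cdot)-\mu\|_{\TV}\le\tfrac1{16}\qquad\text{for $\mu$-almost every }z .
\end{equation}
Lemma \ref{le:mix} shows that such an $m$ exists.

\subsection{Kernel ridge regression}

Let $K_1,\dots,K_d$ be measurable kernels on $\clx^p$ with separable RKHSs, let
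$\bbH$ be the orthogonal sum of these spaces, and let
$\clk\doteq\operatorname{diag}(K_1,\dots,K_d)$. For $v\in\RR^d$, the function
$\clk_yv\doteq\clk(\cdot,y)v$ satisfies
$\langle f,\clk_yv\rangle_\bbH=f(y)'v$ for all $f\in\bbH$. For $T>p$ and
$\lambda>0$, define
\begin{align}
\widehat g_T&\doteq\operatorname*{arg\,min}_{f\in\bbH}
\Big\{\frac1T\sum_{t=p+1}^T\|X_t-f(Y_{t-1})\|^2+\lambda\|f\|_\bbH^2\Big\},
\label{eq:emp}\\
g_\lambda&\doteq\operatorname*{arg\,min}_{f\in\bbH}
\Big\{\EE\|X_t-f(Y_{t-1})\|^2+\lambda\|f\|_\bbH^2\Big\}.\label{eq:pop}
\end{align}
The expectation in \eqref{eq:pop} equals
$\|f-g\|_\pi^2+\EE\|\varepsilon_t\|^2$, so these are the functions (2.3) and
(2.15) of DW.

\subsection{Assumptions}

\begin{AssG}[Bounded dynamics]
The map $g:\RR^{dp}\to\RR^d$ is measurable and $\|g\|_\infty<\infty$.
\end{AssG}

\begin{AssK}[Bounded kernel]
For some $\kappa>0$, $K_i(y,y)\le\kappa^2$ for all $i$ and $y\in\clx^p$.
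\end{AssK}

\begin{AssN}[Noise]
The vectors $\varepsilon_t$ are i.i.d.\ and centered, have a Lebesgue density
$\psi$, and satisfy $a\doteq(\EE\|\varepsilon_t\|^4)^{1/4}<\infty$. Each
$\varepsilon_t$ is independent of $\{X_s\}_{s<t}$.
\end{AssN}

Assumption K and the reproducing property give
\begin{equation}\label{eq:kappa}
\|\clk_yv\|_\bbH\le\kappa\|v\|,\qquad\|f(y)\|\le\kappa\|f\|_\bbH ,
\end{equation}
while Assumptions G and N give
\begin{equation}\label{eq:A}
A\doteq(\EE\|X_t\|^4)^{1/4}\le\sqrt d\,\|g\|_\infty+a .
\end{equation}

\begin{Rem}\label{re:DW}
Assumptions G and K are G.1 and K.1 of DW, and their $\kappa$ may be used here.
Their N.1 asks for sub-Gaussian coordinates, with largest variance proxy
$\sigma^2$, so that $a<\infty$. Their K.2--K.4 ask for a Mercer expansion with
growth and tail conditions. These enter their bound only through a factor
$L^{b_2/2}$, and all we need is that
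\[
\ell\doteq\inf\nolimits_{T>p}L^{b_2/2}>0 .
\]
For a finite expansion, $L$ is its length and does not depend on $T$. For an
infinite one, $L$ is a truncation level that increases with $T$. In that case
$b_2\ge0$, because K.3 bounds the $M$-th partial sum of a nonzero series of
nonnegative terms by $b_1M^{b_2}$ for every $M$.
\end{Rem}

\begin{Rem}\label{re:conventions}
We have made some conventions of DW explicit. The independence and centering of
the noise are used throughout their Section 5. Their density condition is written
coordinatewise. We read it as giving a density for the vector, as it does for
independent coordinates; otherwise $X_{1,t}-X_{2,t}$ could follow a noiseless
recursion. The density is used only to prove \eqref{eq:mix}, which is also
immediate from the uniform ergodicity asserted in their Remark 4.9.

Stationarity and ergodicity are part of their setting. Both hold for a causal
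solution $X_t=F(\varepsilon_t,\varepsilon_{t-1},\dots)$, and for a chain run from
a unique stationary law. If $\psi$ is bounded below on compact subsets of
$\RR^d$, they follow from the other assumptions (Remark \ref{re:doeblin}). For
bounded noise, ergodicity does not follow, contrary to Lemma 4.10 of DW, and it
cannot be dropped. Indeed, take $d=p=1$, $g=2\operatorname{sign}$, noise uniform
on $[-1,1]$, $\pi$ uniform on $\clx=[-3,-1]\cup[1,3]$, and
$K(x,y)=\mathbf 1_{\{xy>0\}}$. A trajectory never changes sign, so
$\|\widehat g_T-g\|_\infty\ge2$ for all $T$, whereas
$\|g_\lambda-g\|_\infty=4\lambda/(1+2\lambda)<2$.
\end{Rem}

\section{Concentration results}\label{se:results}

\subsection{Main results}\label{se:main}

Part (b) of the following theorem is Theorem 3.1 of DW. Part (a) is the stronger
statement that we prove.

\begin{Thm}\label{th:main}
Suppose Assumptions G, K and N, and let $T>p$ and $\lambda>0$.
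\begin{enumerate}
\item[(a)] With probability at least $1-7m/T$,
\[
\|\widehat g_T-g_\lambda\|_\bbH\le3(51m+p)\,\kappa A\,
\frac{\log(T)}{\lambda\sqrt T}.
\]
\item[(b)] Let $\sigma$, $L$ and $b_2$ be as in Remark \ref{re:DW}. There are
$c_0,c_1,c_2\in(0,\infty)$, independent of $T$, $\lambda$, $\gamma$ and $\delta$,
such that $\PP(\|\widehat g_T-g\|_\infty\le\delta)\ge1-c_1T^{-c_2}$ whenever
$\gamma\ge\sqrt{4\sigma^2\log(dT)}$ and
\[
\delta\ge\frac1\lambda\sqrt{\frac{\log(T)}T}\,L^{b_2/2}\,\gamma\,
c_0\max\{\kappa^2\|g\|_\infty,1\}+\|g_\lambda-g\|_\infty .
\]
\end{enumerate}
\end{Thm}

The probabilistic part of the proof is the following inequality.

\begin{Thm}\label{th:tail}
Let $\{Z_t\}$ be a stationary Markov chain satisfying \eqref{eq:mix}, let $h$ be
a centered function with values in a separable Hilbert space $H$, and let
$S_n\doteq\sum_{t=1}^nh(Z_t)$. If $b>0$ and $n\|h\|_\mu^2\le b^2$, then for all
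$j\in\NN$,
\[
\PP(\|S_n\|_H\ge17mbj)\le2^{-j}+3(n+m)\,\PP(\|h(Z_0)\|_H>b).
\]
\end{Thm}

\textit{Constants:} The integer $m$ depends on the chain, as does the constant
that DW take from \citet{DG}. It does not depend on the kernel or on $\lambda$.

\textit{Rate of convergence:} Part (a) removes the factor $L^{b_2/2}$. It also
gives the power $\lambda^{-1}$ uniformly in $\lambda$, because the bound
$\|g_\lambda\|_\infty=O(\lambda^{-1/2})$ affects only the size of a single
summand. In a bounded differences inequality that bound multiplies $\sqrt T$,
which is why the proof of Lemma 5.1 in DW, as written, yields $\lambda^{-3/2}$.

\textit{Connection to quadratic forms:} The quadratic form in Theorems 3.2 and
3.3 of DW is $\|\sum_{t=p+1}^T\clk_{Y_{t-1}}\varepsilon_t\|_\bbH^2$. Theorem
\ref{th:tail}, with $b=\kappa a\sqrt T$ and $j=\lceil\log_2T\rceil$, bounds it by
$T(51m\kappa a\log T)^2$ with probability at least $1-7m/T$. We neither need nor
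reprove the Gaussian-type tail formulas in those two theorems.

\subsection{Examples}

\textit{Bounded kernels:} The Gaussian, periodic Sobolev and Mercer sigmoid
kernels satisfy Assumption K, as do polynomial kernels on bounded sets. For the
Gaussian kernel, the identity $K(y,y)=1$ takes the place of the eigenfunction
estimates in Section 6 of DW.

\textit{Stochastic regression model:} If the response--predictor pairs $Z_t$ are
i.i.d., then \eqref{eq:mix} holds with $m=1$, and the proof applies whatever the
law of the predictors.

\section{Auxiliary results}\label{se:aux}

\subsection{Reduction to a single sum}

\begin{Lem}\label{le:reduction}
Let $\xi(Z_t)\doteq\clk_{Y_{t-1}}(X_t-g_\lambda(Y_{t-1}))$. Then
$\|g_\lambda\|_\bbH\le A/\sqrt\lambda$, $\|\xi\|_\mu\le\kappa A$, and
\begin{equation}\label{eq:reduction}
\lambda T\,\|\widehat g_T-g_\lambda\|_\bbH
\le\Big\|\sum_{t=p+1}^T\xi(Z_t)-T\mu(\xi)\Big\|_\bbH .
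\end{equation}
\end{Lem}

\begin{proof}
Comparing $g_\lambda$ with $f=0$ in \eqref{eq:pop} gives
$\EE\|X_t-g_\lambda(Y_{t-1})\|^2+\lambda\|g_\lambda\|_\bbH^2\le A^2$. With
\eqref{eq:kappa}, this proves the first two bounds. The gradients in
\eqref{eq:emp} and \eqref{eq:pop} vanish at the minimizers, that is,
\[
\lambda T\widehat g_T=\sum_{t=p+1}^T\clk_{Y_{t-1}}(X_t-\widehat g_T(Y_{t-1})),
\qquad\lambda g_\lambda=\mu(\xi).
\]
Hence $\Delta\doteq\widehat g_T-g_\lambda$ satisfies
\[
\lambda T\Delta+\sum_{t=p+1}^T\clk_{Y_{t-1}}\Delta(Y_{t-1})
=\sum_{t=p+1}^T\xi(Z_t)-T\mu(\xi).
\]
Take the inner product with $\Delta$. The sum on the left contributes
$\sum_t\|\Delta(Y_{t-1})\|^2\ge0$, so \eqref{eq:reduction} follows from the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{Ergodicity}

\begin{Lem}\label{le:mix}
Under Assumptions G and N, \eqref{eq:mix} holds for some $m\in\NN$.
\end{Lem}

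\begin{proof}
Let $r\doteq p+1$. Given $Z_0=z=(x_0,\dots,x_{-p})$, the vector $Z_r$ has density
\[
q(z,w)\doteq\prod_{t=1}^r\psi\big(x_t-g(x_{t-1},\dots,x_{t-p})\big),
\qquad w=(x_r,\dots,x_1).
\]
Thus $\mu$ has density $\rho(w)\doteq\mu(q(\cdot,w))$, and
\[
D_m(z)\doteq\|Q_mP^r(z,\cdot)-\mu\|_{\TV}
=\frac12\int\big|Q_m[q(\cdot,w)](z)-\rho(w)\big|\,dw .
\]
The $\mu$-integral of the integrand is at most $2\rho(w)$. It tends to zero for
almost every $w$, by the $L^1$ ergodic theorem and conditioning on $Z_0$. So
$\mu(D_m)\to0$ by dominated convergence.

To make this uniform, choose $R$ so that, with probability at least $31/32$,
$\|\varepsilon_t\|\le R$ and $\psi(\varepsilon_t)\le R$ for all $t=1,\dots,r$.
This event is independent of $Z_0$. On it, $q(Z_0,Z_r)\le R^r$ and, as $g$ is
bounded, $Z_r$ lies in a fixed ball $B$. Also $\rho(Z_r)>0$ almost surely. The
averages $Q_m$ and $P^rQ_mP^r$ differ by a shift of $2r$ steps, so for
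$\mu$-almost every $z$,
\[
\|Q_m(z,\cdot)-\mu\|_{\TV}\le\frac{2r}m+P^rD_m(z)
\le\frac{2r}m+\frac1{32}+R^r\int_{B\cap\{\rho>0\}}D_m(w)\,dw .
\]
Lebesgue measure on $B\cap\{\rho>0\}$ is finite and absolutely continuous with
respect to $\mu$. Since $0\le D_m\le1$ and $\mu(D_m)\to0$, the last integral
tends to zero.
\end{proof}

\begin{Rem}\label{re:doeblin}
If $\psi$ is bounded below on compact subsets of $\RR^d$, as for Gaussian noise,
there is a quicker argument. On the unit cube, $q(z,\cdot)\ge\alpha$ for all $z$,
where $\alpha\doteq\inf\{\psi(x)^r:\max_i|x_i|\le\|g\|_\infty+1\}>0$. Hence $P^r$
contracts total variation distances by the factor $1-\alpha$. So there is a unique
stationary law $\mu$, and
$\|P^l(z,\cdot)-\mu\|_{\TV}\le(1-\alpha)^{\lfloor l/r\rfloor}$ for all $z$. In
particular, a solution indexed by $\ZZ$ is stationary and ergodic, and summing
over $l$ gives \eqref{eq:mix} with $m=\lceil16r/\alpha\rceil$.
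\end{Rem}

\section{Proofs of main results}\label{se:proofs}

\subsection{Proofs of results in Section \ref{se:main}}

Both proofs use the variance bound $\EE\|S_n\|_H^2\le8mn\|h\|_\mu^2$ of Lemma
\ref{le:variance} below.

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Suppose first that $\lambda T\ge\kappa^2$. Let $h\doteq\xi-\mu(\xi)$ and
$b\doteq3\kappa A\sqrt T$. By Lemma \ref{le:reduction}, both $\|h\|_\mu$ and
$\|\mu(\xi)\|_\bbH$ are at most $\kappa A$. Together with \eqref{eq:kappa}, the
same lemma gives
\[
\|h(Z_t)\|_\bbH\le\kappa\|X_t\|+\kappa^2A/\sqrt\lambda+\kappa A
\le\kappa\|X_t\|+2\kappa A\sqrt T .
\]
Thus $\PP(\|h(Z_t)\|_\bbH>b)\le\PP(\|X_t\|>A\sqrt T)\le T^{-2}$. Apply Theorem
\ref{th:tail} with $n=T-p$ and $j=\lceil\log_2T\rceil\le3\log(T)$. By
stationarity and \eqref{eq:reduction}, outside an event of probability at most
$T^{-1}+3(T+m)T^{-2}\le7m/T$,
\[
\lambda T\|\widehat g_T-g_\lambda\|_\bbH
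\le\Big\|\sum_{t=p+1}^Th(Z_t)\Big\|_\bbH+p\kappa A
\le(51m+p)\,\kappa A\sqrt T\,j ,
\]
which is the claim.

Suppose now that $\lambda T<\kappa^2$. Lemma \ref{le:variance}, applied to
$h(Z_t)=\|X_t\|^2-\EE\|X_t\|^2$, and Chebyshev's inequality show that
$\sum_{t=p+1}^T\|X_t\|^2\le4A^2T$ with probability at least $1-m/T$. Comparing
$\widehat g_T$ with $f=0$ in \eqref{eq:emp} then gives
$\lambda\|\widehat g_T\|_\bbH^2\le4A^2$, and the claim follows from
\[
\|\widehat g_T-g_\lambda\|_\bbH\le\frac{3A}{\sqrt\lambda}
\le\frac{3\kappa A}{\lambda\sqrt T}.
\]

(b) By \eqref{eq:kappa},
$\|\widehat g_T-g\|_\infty\le\kappa\|\widehat g_T-g_\lambda\|_\bbH
+\|g_\lambda-g\|_\infty$. By Remark \ref{re:DW} and \eqref{eq:A},
\[
L^{b_2/2}\gamma\ge2\sigma\ell\sqrt{\log(T)},\qquad
\kappa^2A\le(\sqrt d+\kappa^2a)\max\{\kappa^2\|g\|_\infty,1\}.
\]
So (a) implies (b) with $c_0=3(51m+p)(\sqrt d+\kappa^2a)/(2\sigma\ell)$, $c_1=7m$
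and $c_2=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
Let $S_0\doteq0$ and, for $0\le k\le n$, define the events
\[
G\doteq\Big\{\max_{1\le t\le n+m}\|h(Z_t)\|_H\le b\Big\},\qquad
E_k\doteq G\cap\{\|S_n-S_k\|_H>8mb\}.
\]
On $G$, shifting both indices of $S_n-S_k$ by $l\le m$ changes it by at most
$2mb$. So $E_k$ implies $\|S_{n+l}-S_{k+l}\|_H>6mb$ for each $l=1,\dots,m$. Given
$Z_0,\dots,Z_k$, the latter event has probability $P^lv(Z_k)$, where
$v(z)\doteq\PP(\|S_{n-k}\|_H>6mb\mid Z_0=z)$. Average over $l$, and use
\eqref{eq:mix}, Chebyshev's inequality and Lemma \ref{le:variance} to get
\begin{equation}\label{eq:third}
\PP(E_k\mid Z_0,\dots,Z_k)\le Q_mv(Z_k)\le\mu(v)+\frac1{16}
\le\frac{8mb^2}{(6mb)^2}+\frac1{16}\le\frac13 .
\end{equation}

For $j\ge0$, let $\tau_j\doteq\inf\{k\ge0:\|S_k\|_H\ge17mbj\}$ and
$\theta_j\doteq\PP(\tau_j\le n)$. Summing \eqref{eq:third} over the events
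$\{\tau_j=k\}$ shows that $\PP(\tau_j\le n,\,E_{\tau_j})\le\theta_j/3$. On
$G\cap\{\tau_{j+1}\le n\}$, the overshoot at time $\tau_j$ is less than $b$, so
\[
\|S_{\tau_{j+1}}-S_{\tau_j}\|_H>17mb-b\ge16mb .
\]
Then $S_n$ cannot be within $8mb$ of both $S_{\tau_j}$ and $S_{\tau_{j+1}}$, so
$E_{\tau_j}$ or $E_{\tau_{j+1}}$ occurs. Therefore
\begin{equation}\label{eq:recursion}
\theta_{j+1}\le\PP(G^c)+\tfrac13\theta_j+\tfrac13\theta_{j+1},
\qquad\text{that is,}\qquad
\theta_{j+1}\le\tfrac12\theta_j+\tfrac32\PP(G^c).
\end{equation}
Since $\theta_0=1$, induction gives $\theta_j\le2^{-j}+3\PP(G^c)$. A union bound
for $G^c$ finishes the proof.
\end{proof}

\subsection{The variance bound and its proof}

\begin{Lem}\label{le:variance}
Let $\{Z_t\}$ be a stationary Markov chain satisfying \eqref{eq:mix}, and let $h$
be centered with $\|h\|_\mu<\infty$. Then $S_n=\sum_{t=1}^nh(Z_t)$ satisfies
$\EE\|S_n\|_H^2\le8mn\|h\|_\mu^2$ for all $n\ge0$.
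\end{Lem}

\begin{proof}
Let $u$ be centered and square integrable. For $\mu$-almost every $z$, the
variation of the signed measure $Q_m(z,\cdot)-\mu$ has mass at most $1/8$ and is
dominated by $Q_m(z,\cdot)+\mu$. By the Cauchy--Schwarz inequality,
\[
\|Q_mu(z)\|_H^2=\Big\|\int u\,d\big(Q_m(z,\cdot)-\mu\big)\Big\|_H^2
\le\frac18\int\|u\|_H^2\,d\big(Q_m(z,\cdot)+\mu\big).
\]
Integrating with respect to $\mu$ gives $\|Q_mu\|_\mu\le\frac12\|u\|_\mu$.

We apply this to $u_k\doteq\sum_{i=0}^{k-1}P^ih$. By Jensen's inequality, $P$ does
not increase $\|\cdot\|_\mu$. So for $l\le m$, the difference
$u_k-P^lu_k=\sum_{i=0}^{l-1}(P^ih-P^{k+i}h)$ has norm at most $2m\|h\|_\mu$.
Averaging over $l$,
\[
\|u_k\|_\mu\le\|u_k-Q_mu_k\|_\mu+\|Q_mu_k\|_\mu
\le2m\|h\|_\mu+\tfrac12\|u_k\|_\mu ,
\]
and hence $\|u_k\|_\mu\le4m\|h\|_\mu$. Expanding the square, we conclude that
\[
\EE\|S_n\|_H^2\le2\sum_{1\le s\le t\le n}\EE\langle h(Z_s),h(Z_t)\rangle_H
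=2\sum_{k=1}^n\int\langle h,u_k\rangle_H\,d\mu\le8mn\|h\|_\mu^2 .\qedhere
\]
\end{proof}

\end{document}
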